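\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Hess}{Hess}

\title{Enlargements of positive sets and the global Minty theorem\\
in pseudo-Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study positive sets and their enlargements in
convex pseudo-Riemannian manifolds of finite dimension and arbitrary indefinite
signature. The enlargements of all positive sets are convex along null geodesics
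if and only if the curvature form is nonnegative on the degenerate negative
semidefinite planes. Under this condition we prove a global Minty theorem: every
maximally positive set is a Lipschitz submanifold whose dimension is the positive
index of the metric. A stronger curvature condition characterizes the
transportation formula. Minty's theorem itself, in contrast, has no local
characterization. We construct a convex manifold of signature $(2,2)$ in which it
holds near every point and fails in the whole space. On convex manifolds carrying
a function which is strictly convex along null geodesics, it is equivalent to a
condition on null triangles.

\section{Introduction}

The $q$-positive sets of Simons \cite{Si} include the graphs of monotone operators
and of nonexpansive mappings between Hilbert spaces. In finite dimensions the
theorems of Minty \cite{Mi} and Kirszbraun \cite{Ki} thereby become one statement:
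for a quadratic form $q$ of signature $(p,m)$, every maximally $q$-positive set is
a $p$-dimensional Lipschitz manifold. Bo\c t and Csetnek \cite{BC} showed that
enlargements and their transportation formula \cite{BIS,BSS} also need nothing
more than a quadratic form. We ask how much of this theory survives when the
quadratic form varies from point to point.

Answers are known for special geometries. Lang and Schroeder \cite{LS} extended
Kirszbraun's theorem to pairs of metric spaces with curvature bounds. For
manifolds this is the case of a product metric. The classical extension theorem is
applied to pseudo-Euclidean spaces in \cite{Tr}, and nonnegative spheres in the
boundary of pseudo-hyperbolic space are studied in \cite{SST}. Related questions
for vector fields are treated in \cite{LLM,DGK,Ch}. Comparison theorems in
arbitrary signature, under a curvature bound on all planes, are due to Andersson
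and Howard \cite{AH} and to Alexander and Bishop \cite{AB}. Our concern is the
passage from local assumptions to global conclusions. The convexity of the
enlargements turns out to be decided by curvature alone, at every scale, and it
implies Minty's theorem. Minty's theorem by itself cannot be decided locally.

In Section 2 we give the definitions, introduce three curvature conditions and
derive the Hessian estimates which correspond to them.

In Section 3 we determine the convex manifolds whose enlargements are convex along
null geodesics (Theorem \ref{critical}), and those in which the transportation
formula holds (Theorem \ref{full}). The first result is modelled on the relation
between the Ma--Trudinger--Wang condition and Loeper's maximum principle in
optimal transport \cite{Lo,KM}.

In Section 4 we use enlargements to prove the global Minty theorem
(Theorem \ref{minty}). We then give the criterion by null triangles, whose
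sufficiency we prove when there is a function strictly convex along null geodesics
(Theorem \ref{triangle}). A description of the local situation follows as a
corollary.

In Section 5 we construct a convex manifold in which Minty's theorem holds locally
but not globally (Theorem \ref{counter}).

\section{Preliminary notions and results}

Let $(M,g)$ be a smooth connected pseudo-Riemannian manifold with $p\geq1$
positive and $m\geq1$ negative directions. We refer to \cite{ON} for the standard
facts. Put $q(u)=\frac12g(u,u)$. A vector is \emph{null} if $q(u)=0$ and
\emph{timelike} if $q(u)<0$. A pair $(u,w)$ is \emph{isotropic} if
$g(u,u)=g(u,w)=g(w,w)=0$.

\begin{definition}
The manifold $M$ is \textbf{convex} if the map $u\mapsto(b,\exp_bu)$,
$u\in T_bM$, is a diffeomorphism from the domain of $\exp$ onto $M\times M$. We
then write $\log_b=\exp_b^{-1}$ and
$$\sigma(a,b)=\sigma_a(b)=q(\log_ba).$$
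\end{definition}

The function $\sigma$ is smooth and symmetric, and
$\nabla\sigma_a(b)=-\log_ba$. All sufficiently small coordinate balls around a
point of any manifold are convex \cite{Wh}. \emph{In Sections 2--4 the manifold
$M$ is convex.}

\begin{definition}
(i) A nonempty set $A\subseteq M$ is \textbf{positive} if $\sigma\geq0$ on
$A\times A$. It is \textbf{maximally positive} if it lies in no larger positive
set.

(ii) The \textbf{enlargements} of a positive set $A$ are the sets
$$E^A(\eps)=\{b\in M:\sigma(a,b)\geq-\eps\mbox{ for all }a\in A\},\qquad\eps\geq0.$$

(iii) A set is \textbf{null convex} if, together with any two points $b^1,b^2$
satisfying $\sigma(b^1,b^2)=0$, it contains the geodesic segment between them.

(iv) $M$ has the \textbf{Minty property} if every maximally positive set is a
topological $p$-manifold without boundary.
\end{definition}

By Zorn's lemma every positive set lies in a maximally positive one. A maximally
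positive set satisfies $A=E^A(0)$, so it is closed.

\begin{example}\label{ex}
(a) A vector space with a nondegenerate quadratic form is convex, with
$\sigma(a,b)=q(a-b)$. For maximally positive $A$, the multifunction $E^A$ is the
biggest enlargement of \cite{BC}.

(b) Let $X,Y$ be convex Riemannian manifolds, and let $g=g_X-g_Y$ on $X\times Y$.
Then $\sigma=\frac12(d_X^2-d_Y^2)$. The positive sets are the graphs of
nonexpansive mappings from subsets of $X$ into $Y$.
\end{example}

The \emph{curvature form} is $K(u,w)=g(R(w,u)u,w)$, with the sign which makes it
positive on the round sphere. We do not divide it by the Gram determinant.
Consider the conditions
\begin{itemize}
\item[(K0)] $K(u,w)\geq0$ whenever $(u,w)$ is isotropic;
\item[(K1)] $K(u,w)\geq0$ whenever $g(u,u)=g(u,w)=0$ and $g(w,w)\leq0$;
\item[(K2)] $K(u,w)\geq0$ whenever $w$ is timelike.
\end{itemize}
By continuity (K2) implies (K1), and (K1) implies (K0). Condition (K1) is a sign
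condition on the null sectional curvature of Harris \cite{Ha}. It holds in every
manifold of constant curvature. The product in Example \ref{ex}(b) satisfies (K2)
if $X$ has nonnegative and $Y$ has nonpositive sectional curvature.

\begin{remark}\label{basic}
(i) The manifold $(M\times\R,g+dz^2)$ is convex. It satisfies (K0) if and only if
$M$ satisfies (K1). Indeed, each of its isotropic planes has a basis
$(u,0),(w,\beta)$ with $g(u,u)=g(u,w)=0$ and $g(w,w)=-\beta^2$.

(ii) If $\hat g=\omega^{-2}g$ with $\omega>0$, and $g(u,u)=g(u,w)=0$, the formula
for a conformal change reduces to
\begin{equation}\label{conf}
\omega^2\hat K(u,w)=K(u,w)+\omega^{-1}\Hess\omega(u,u)\,g(w,w).
\end{equation}
So the sign of $K$ on isotropic pairs is conformally invariant. Null geodesics are
also conformally invariant, up to parametrization.

(iii) The map $(u,w)\mapsto(g(u,u),g(u,w),g(w,w))$ is a submersion at linearly
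independent pairs. Hence, in a local orthonormal frame, every pair $(u,w)$ near a
given independent isotropic pair is within distance
$C(|g(u,u)|+|g(u,w)|+|g(w,w)|)$ of an isotropic pair in the same tangent space.
\end{remark}

The third part of the next lemma is a variant of the comparison theorems in
\cite{AH,AB}.

\begin{lemma}\label{hess}
Let $a,b\in M$ and $u,w\in T_bM$.
\begin{enumerate}
\item[(i)] $\Hess\sigma_{\exp_b(su)}(w,w)=g(w,w)-\frac13s^2K(u,w)+O(s^3)$ as
$s\to0$.
\item[(ii)] If (K0) holds and $(\log_ba,w)$ is isotropic, then
$\Hess\sigma_a(w,w)\leq0$.
\item[(iii)] If (K2) holds and $\sigma(a,b)<0$, then
$\Hess\sigma_a(w,w)\leq g(w,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Follow a geodesic starting at $a$, with velocity $T$, and identify the tangent
spaces along it by parallel transport. Define the selfadjoint operator $L(t)$ by
$g(Lw,w)=g(w,w)-\Hess\sigma_a(w,w)$. The field $Z=\nabla\sigma_a$ equals $tT$ on
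the geodesic and satisfies $\nabla_ZZ=Z$. This identity and its derivative give
\begin{equation}\label{ric}
LT=0,\qquad(tL)'=L^2+t^2R(\cdot,T)T.
\end{equation}
Since $L(0)=0$, we get $L=\frac13t^2R(\cdot,T)T+O(t^3)$, locally uniformly in the
initial data. This proves (i).

(ii) We may assume $a\neq b$. Take the geodesic from $a$ to $b$, which is null. The
operators in \eqref{ric} act on the nondegenerate space $W=T^\perp/\R T$. If $W$
has no nonzero null vector, then $w\in\R T$ and there is nothing to prove.
Otherwise choose an isometric involution $\mathcal J$ of $W$ for which
$|w|^2=g(\mathcal Jw,w)$ is positive definite, and put
$$\mu(t)=\min\{g(tL(t)w,w):w\in W,\ g(w,w)=0,\ |w|=1\}.$$
This function is Lipschitz and $\mu(0)=0$. At a minimizer, the Lagrange multiplier
rule gives $tLw=\mu\mathcal Jw+\nu w$, where $\nu=g(tLw,\mathcal Jw)=O(t^2)$. The
vectors $w$ and $\mathcal Jw$ are null, so $g(tLw,tLw)=2\mu\nu$. By \eqref{ric} and
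(K0), at every point of differentiability of $\mu$,
$$\mu'=2\mu\nu t^{-2}+t^2K(T,w)\geq-C|\mu|.$$
Gronwall's inequality yields $\mu\geq0$, which is the assertion.

(iii) Now $T$ is timelike. Choose $\mathcal J$ on the whole tangent space and
define $\mu$ by minimizing over all $w$ with $|w|=1$. At a minimizer
$tLw=\mu\mathcal Jw$, and $\mu=O(t^2)$. Thus
$\mu'=\mu^2t^{-2}g(w,w)+t^2K(T,w)\geq-C|\mu|$ almost everywhere, and again
$\mu\geq0$.
\end{proof}

\begin{lemma}\label{touch}
Assume (K0). Let $\gamma:[0,1]\to M$ be a null geodesic, $a\in M$ and
$f=\sigma_a\circ\gamma$. If $f\geq0$ and $f$ has a zero in $(0,1)$, then $f=0$.
\end{lemma}

\begin{proof}
It suffices to show that $f$ vanishes near every interior zero $t_0$. Put
$u(t)=\log_{\gamma(t)}a$. Then $g(u,u)=2f$, $g(u,\dot\gamma)=-f'$ and
$f'(t_0)=0$. If $u(t_0)$ and $\dot\gamma(t_0)$ are dependent, then $a$ and
$\gamma$ lie on one null geodesic, and $f=0$. Otherwise Remark \ref{basic}(iii),
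Lemma \ref{hess}(ii) and the smoothness of $\sigma$ give
$$f''=\Hess\sigma_a(\dot\gamma,\dot\gamma)\leq C(f+|f'|)$$
near $t_0$. By the strong maximum principle, $f=0$ near $t_0$.
\end{proof}

\section{Enlargements of positive sets in convex manifolds}

Let $b^1,b^2\in M$ and $\eps_1,\eps_2\geq0$. Denote by $\gamma:[0,1]\to M$ the
geodesic from $b^1$ to $b^2$, and put
$$\eps(t)=(1-t)\eps_1+t\eps_2+t(1-t)\sigma(b^1,b^2).$$
The transportation formula of \cite{BC} has two parts. The first is
$\eps(t)\geq0$ on $[0,1]$, and the second is
\begin{equation}\label{T}
b^1\in E^A(\eps_1),\ b^2\in E^A(\eps_2)\quad\Longrightarrow\quad
\gamma(t)\in E^A(\eps(t))\mbox{ for all }t\in[0,1].
\end{equation}
We call the data \emph{critical} if
$\sigma(b^1,b^2)=-(\sqrt{\eps_1}-\sqrt{\eps_2})^2$. In that case
$\eps(t)=((1-t)\sqrt{\eps_1}+t\sqrt{\eps_2})^2$.

\begin{theorem}\label{critical}
For a convex manifold $M$ the following statements are equivalent:
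\begin{enumerate}
\item[(i)] $M$ satisfies (K1);
\item[(ii)] \eqref{T} holds for every positive set $A$ and all critical data;
\item[(iii)] $E^A(\eps)$ is null convex for every positive set $A$ and every
$\eps\geq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) For critical data the function $z(t)=\sqrt{2\eps(t)}$ is
affine, and $\tilde\gamma=(\gamma,z)$ is a null geodesic of $M\times\R$. Let
$b^i\in E^A(\eps_i)$ and $a\in A$. For $\zeta\geq0$ put
$$f_\zeta(t)=\sigma(a,\gamma(t))+\tfrac12(z(t)+\zeta)^2.$$
This is the function $\sigma$ of $M\times\R$, evaluated at $(a,-\zeta)$ and
$\tilde\gamma(t)$. We have to prove $f_0\geq0$. If this fails, then
$\min f_\zeta=0$ for some $\zeta>0$. Since $z\geq0$, both $f_\zeta(0)$ and
$f_\zeta(1)$ are strictly positive. This contradicts Lemma \ref{touch}, which
applies to $M\times\R$ by Remark \ref{basic}(i).

(ii)$\Rightarrow$(iii) Take $\eps_1=\eps_2$.

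(iii)$\Rightarrow$(i) Suppose that $u,w\in T_bM$ violate (K1). They are
independent, so $g(w,\cdot)$ does not vanish on $u^\perp$. After moving $w$
slightly within $u^\perp$, we may assume that it is timelike. For small $s>0$ put
$a=\exp_b(sw)$ and $f(t)=\sigma(a,\exp_b(tu))$. Then $f(0)<0$, $f'(0)=0$, and
$f''(0)>0$ by Lemma \ref{hess}(i). Hence there are $t,\eps>0$ with
$f(0)<-\eps\leq f(\pm t)$, and $E^{\{a\}}(\eps)$ is not null convex.
\end{proof}

\begin{theorem}\label{full}
A convex manifold satisfies (K2) if and only if \eqref{T} holds for every positive
set $A$ and all data with $\eps(\cdot)\geq0$ on $[0,1]$. If (K2) holds, $A$ is
maximally positive and $b^i\in E^A(\eps_i)$ for $i=1,2$, then $\eps(\cdot)\geq0$
holds automatically. In particular,
$$\sigma(b^1,b^2)\geq-(\sqrt{\eps_1}+\sqrt{\eps_2})^2.$$
\end{theorem}

\begin{proof}
Assume (K2), $\eps(\cdot)\geq0$ and $b^i\in E^A(\eps_i)$. For $a\in A$ the function
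$h(t)=\sigma(a,\gamma(t))+\eps(t)$ is nonnegative at $0$ and $1$. Wherever $h<0$ we
have $\sigma(a,\gamma(t))<0$, and then $h''\leq0$ by Lemma \ref{hess}(iii). So
$h\geq0$, which is \eqref{T}.

Conversely, let $K(u,w)<0$ with $w\in T_bM$ timelike. Define $a$ and $f$ as at the
end of the preceding proof. Then $f<0$ and $f''>g(u,u)$ near $0$. For small $t$,
the points $\exp_b(\pm tu)$ and the numbers $-f(\pm t)$ are data with
$\eps(\cdot)>0$. With $A=\{a\}$, they violate \eqref{T} at the midpoint.

Finally assume (K2), let $A$ be maximally positive, and suppose that
$\eta:=-\min\eps(\cdot)>0$. The minimum is attained at some $t_0\in(0,1)$, so
$\eps(t)+\eta=-\sigma(b^1,b^2)(t-t_0)^2$. Applying \eqref{T} to $\eps_1+\eta$ and
$\eps_2+\eta$, we get $\gamma(t_0)\in E^A(0)=A$. But
$\sigma(b^1,\gamma(t_0))=t_0^2\sigma(b^1,b^2)=-\eps_1-\eta$, a contradiction. The
last inequality follows by dividing $\eps(t)\geq0$ by $t(1-t)$ and taking the
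infimum over $t\in(0,1)$.
\end{proof}

\section{Maximally positive sets in convex manifolds}

Given $a_0\in M$, choose coordinates $(x,y)\in\R^p\times\R^m$ centered at $a_0$,
with $g=|dx|^2-|dy|^2$ at $a_0$. As $b,c\to a_0$,
$$2\sigma(b,c)=|\Delta x|^2-|\Delta y|^2+o(|\Delta x|^2+|\Delta y|^2),$$
where $\Delta x,\Delta y$ are the differences of the coordinates. For small $r$, the
following therefore hold on the closure of $Q=\{|x|<r,\ |y|<3r\}$:
\begin{itemize}
\item[(b1)] $\sigma(b,c)\geq0$ implies $|\Delta y|\leq2|\Delta x|$;
\item[(b2)] $g$ is negative definite on the \emph{slices} $\{x=\mbox{const}\}$;
\item[(b3)] $\partial_y^2\sigma_{a_0}\leq-\frac12I$.
\end{itemize}
We call $Q$ a \emph{box} at $a_0$. By (b1), $\sigma_{a_0}<0$ on the compact set
$\Gamma=\{|x|\leq r,\ |y|=3r\}$.

The separation step in the next lemma comes from the usual proof of Kirszbraun's
theorem.

\begin{lemma}\label{slices}
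Let $F$ be a finite positive set and $\eps\geq0$. Suppose that $Z=E^F(\eps)$ meets
$Q$ and does not meet $\Gamma$. For $c\in Z\cap Q$ put
$$U(c)=\{\log_ca:a\in F,\ \sigma(a,c)=-\eps\}.$$
Assume, for each such $c$, that either $U(c)=\{0\}$, or every vector $v$ in the
convex hull of $U(c)$ satisfies $v\neq0$ and $q(v)\leq0$. Then $Z$ meets every
slice of $Q$.
\end{lemma}

\begin{proof}
The set $x(Z\cap Q)$ is nonempty and relatively closed in the ball $\{|x|<r\}$. We
show that it is open. Let $c\in Z\cap Q$, and let $N$ be the tangent space of the
slice at $c$. By (b2), $g$ is positive definite on $N^\perp$.

If $U(c)=\{0\}$, then $\eps=0$, and near $c$ the set $Z$ is $\{\sigma_c\geq0\}$. It
contains the image under $\exp_c$ of a neighbourhood of $0$ in $N^\perp$, and this
image projects onto a neighbourhood of $x(c)$.

Otherwise the convex hull of $U(c)$ is disjoint from $N^\perp$. By separation there
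is $w\in N$ with $g(u,w)<0$ for all $u\in U(c)$. Moving from $c$ within its slice
in the direction $w$ increases all the corresponding functions $\sigma_a$. So this
slice contains an interior point of $Z\cap Q$.
\end{proof}

\begin{theorem}\label{minty}
Let $M$ be a convex manifold satisfying (K1), and let $A\subseteq M$ be maximally
positive. For every box $Q$ at a point of $A$, the set $A\cap Q$ is the graph of a
$2$-Lipschitz mapping defined on the whole ball $\{|x|<r\}$. Thus $A$ is a closed
$p$-dimensional Lipschitz submanifold, and $M$ has the Minty property.
\end{theorem}

\begin{proof}
Let $Q$ be a box at $a_0\in A$, and let $F\subseteq A$ be a finite set containing
$a_0$. For all small $\eps>0$, the set $Z=E^F(\eps)$ contains $a_0$ and does not
meet $\Gamma$.

Let $c\in Z\cap Q$, and let $u=\log_ca$ and $v=\log_ca'$ belong to $U(c)$, where
possibly $a=a'$. The points $a'\in E^F(0)$ and $c\in E^F(\eps)$ form critical data.
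By Theorem \ref{critical}, the geodesic $\gamma$ from $a'$ to $c$ satisfies
$$\sigma(a,\gamma(t))+t^2\eps\geq0\quad\mbox{for all }t\in[0,1],$$
with equality at $t=1$. Since $\dot\gamma(1)=-v$, differentiation at $t=1$ gives
$g(u,v)\leq-2\eps$. Consequently the convex hull of $U(c)$ consists of timelike
vectors. By Lemma \ref{slices}, $E^F(\eps)$ meets every slice of $Q$.

Fix a slice. Its closure is compact, and its intersections with the closed sets
$E^F(\eps)$ have the finite intersection property. So the closure meets
$\bigcap_{F,\eps}E^F(\eps)=E^A(0)=A$. By (b1) the point of intersection is unique,
lies in $Q$, and its coordinate $y$ is a $2$-Lipschitz function of $x$.
\end{proof}

\begin{remark}
Theorem \ref{minty} contains the surjectivity form of Minty's theorem. Let
$\pi:M\to P$ be a submersion onto a connected $p$-manifold, with negative definite
fibres, which is proper on every set $\{\sigma_a\geq0\}$. Then $\pi|_A$ is locally
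injective, hence open by invariance of domain. It is also proper, so $\pi(A)=P$.
For monotone operators on $\R^p$ one takes $\pi(x,x^*)=x+x^*$. In Example
\ref{ex}(b), with $Y$ complete, one takes the projection onto $X$.
\end{remark}

Next we describe the Minty property without reference to curvature.

\begin{definition}
Three points $a,b,c$ form a \textbf{null triangle} if
$\sigma(a,b)=\sigma(a,c)=\sigma(b,c)=0$. The vertex $a$ is \textbf{bad} if
$g(\log_ab,\log_ac)>0$.
\end{definition}

At a bad vertex $a$, the function $\sigma_b$ vanishes and has negative derivative
in the direction $\log_ac$. Hence no null convex subset of $\{\sigma_b\geq0\}$
contains both $a$ and $c$. In particular, no null convex positive set contains the
three vertices.

\begin{lemma}\label{segment}
If a maximally positive set $A$ is a topological $p$-manifold, then it is null
convex.
\end{lemma}

\begin{proof}
Let $\gamma$ be a null geodesic from $b^1\in A$ to $b^2\in A$. Since $A$ is closed,
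it suffices to prove $\gamma(t)\in A$ for small $t>0$, because the argument can then
be restarted at any point of $A$ on $\gamma$. Take a box $Q$ at $b^1$. By (b1) and
invariance of domain, $x(A\cap Q)$ is open. So for small $t$ there is a point
$c\in A$ in the slice through $\gamma(t)$.

The function $h=(1-t)\sigma_{b^1}+t\sigma_{b^2}$ and its gradient vanish at
$\gamma(t)$. For small $t$, it is strictly concave in $y$ by (b3). Since
$h(c)\geq0$, we get $c=\gamma(t)$.
\end{proof}

\begin{theorem}\label{triangle}
For a convex manifold $M$ consider the statements:
\begin{enumerate}
\item[(i)] $M$ has the Minty property;
\item[(ii)] $\{\sigma_a\geq0\}$ is null convex for every $a\in M$;
\item[(iii)] no null triangle has a bad vertex.
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Leftrightarrow$(iii). All three are equivalent if there
is a smooth $\chi:M\to\R$ with $\Hess\chi(u,u)>0$ for every nonzero null vector $u$.
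\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) If $b^1,b^2\in\{\sigma_a\geq0\}$ and $\sigma(b^1,b^2)=0$, apply
Lemma \ref{segment} to a maximally positive set containing $a,b^1,b^2$.

(ii)$\Rightarrow$(iii) This was observed above.

(iii)$\Rightarrow$(ii) Let $\gamma$ be a null geodesic for which
$f=\sigma_a\circ\gamma$ satisfies $f(0),f(1)\geq0>f(t_0)$. The vectors
$\log_a\gamma(0)$ and $\log_a\gamma(1)$ are independent, since otherwise $f=0$.
Moving $a$ slightly, we can therefore arrange $f(0),f(1)>0$. The differential of
$\sigma(a,\gamma(t))$ with respect to $a$ does not vanish. By Sard's theorem, a
further small motion makes $0$ a regular value of $f$. Let $t_1<t_0<t_2$ be the
zeros of $f$ next to $t_0$. Then $f'(t_1)<0$, so $\gamma(t_1)$ is a bad vertex of
the null triangle $a,\gamma(t_1),\gamma(t_2)$.

(ii)$\Rightarrow$(i) Assume that $\chi$ exists. Let $A$ be maximally positive, and
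take $a_0,Q,F$ as in the proof of Theorem \ref{minty}. Let $F_s$ be the image of $F$
under the flow of $\nabla\chi$ at a small time $s>0$. If two distinct points are
joined by a null geodesic $\gamma$, then under this flow their value of $\sigma$ has
derivative $(\chi\circ\gamma)'(1)-(\chi\circ\gamma)'(0)>0$. Hence $\sigma>0$ on
pairs of distinct points of $F_s$. The set $Z=E^{F_s}(0)$ meets $Q$ and does not
meet $\Gamma$.

Let $c\in Z\cap Q$. If $c\in F_s$, then $U(c)=\{0\}$. Otherwise $U(c)$ consists of
nonzero null vectors. Let $u,v$ be two distinct elements of it. They are
independent, because $\sigma(\exp_cu,\exp_cv)>0$. By (ii),
$\sigma(\exp_cu,\exp_c(tv))\geq0$ on $[0,1]$, and so $g(u,v)\leq0$. The same holds
for all null vectors near $u$. Since $g(\cdot,v)$ does not vanish on the tangent
space $u^\perp$ of the null cone, it follows that $g(u,v)<0$. Thus every vector in
the convex hull of $U(c)$ is timelike or belongs to $U(c)$.

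By Lemma \ref{slices}, $Z$ meets every slice. Letting $s\to0$, we see that $E^F(0)$
meets the closure of every slice. We conclude as in Theorem \ref{minty}.
\end{proof}

We do not know whether the function $\chi$ can be dispensed with.

\begin{corollary}\label{local}
Condition (K0) holds if and only if every point of $M$ has arbitrarily small convex
neighbourhoods with the Minty property.
\end{corollary}

\begin{proof}
Assume (K0), and let $|\cdot|$ be the Euclidean norm in an orthonormal frame near a
point $o$. There is $C$ such that, near $o$,
$$K(u,w)\geq C|u|^2g(w,w)\quad\mbox{whenever }g(u,u)=g(u,w)=0\geq g(w,w).$$
Indeed, neither side changes when a multiple of $u$ is added to $w$. So it is enough
to consider pairs which are orthonormal for $|\cdot|$. For these the estimate
follows from Remark \ref{basic}(iii) and compactness.

Take coordinates $\xi$ centered at $o$, and put $\omega=1-k|\xi|^2$ with $k$ large.
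By \eqref{conf}, $\hat g=\omega^{-2}g$ satisfies (K1) near $o$. A small coordinate
ball is convex for both metrics. By Theorems \ref{minty} and \ref{triangle} it has
no bad vertices for $\hat g$, and by conformal invariance it has none for $g$. Now
apply Theorem \ref{triangle} with $\chi=|\xi|^2$.

Conversely, let $K(u,w)<0$ for an isotropic pair at $b$. Define $a$ and $f$ as in
the proof of Theorem \ref{critical}. Then $f(0)=0<f(\pm t)$ for small $t>0$. A
small motion of $a$ gives $f(0)<0<f(\pm t)$. So Theorem \ref{triangle}(ii) fails in
every convex neighbourhood of $b$.
\end{proof}

\section{A convex manifold with the local but not the global Minty property}

By Theorem \ref{critical}, null convexity of all enlargements is a local property
of convex manifolds. We now show that the Minty property is not.

Our example is conformal to a product $X\times Y$ with metric $g_X-g_Y$. The
surface $Y$ has very little positive curvature, but it has a cylindrical end. A null
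triangle running around this end has a bad vertex. The main task is to find a
conformal factor which makes the manifold convex.

Let $\kappa,\delta\in(0,1)$. We will choose first $\kappa$ and then $\delta$ small.
Bounds written as $O(\kappa)$ are uniform in $\delta$ and in $r\geq1$. For $r\geq1$
put
$$\Lambda=\Big(\frac14+\delta^{-2}r^{-2\kappa}\Big)^{-1/2},\qquad
\lambda=\frac{21}{20}-10^{-3}r^{-\kappa},\qquad
\psi=r\Lambda,\qquad\varphi=r\lambda\sqrt{1+\Lambda^2}.$$
As $\delta\to0$, the functions $\varphi$ and $\psi/\delta$ converge smoothly on
compact sets to $\varphi_0=r\lambda$ and $\psi_0=r^{1+\kappa}$. We have
$\varphi_0''>0$ and $\varphi_0'(1)>1$. Hence, for a suitable $r_c<1$, we can extend
$\varphi_0$ smoothly to $[r_c,\infty)$ so that $\varphi_0=\sinh(r-r_c)$ near $r_c$
and $\varphi_0''>0$ on $(r_c,\infty)$. Extend $\psi_0$ to a smooth positive function
which is constant near $r_c$. Using a fixed cutoff just to the left of $r=1$, extend
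$\varphi$ and $\psi/\delta$ so that they equal $\varphi_0$ and $\psi_0$ near $r_c$
and still converge to them smoothly on compact sets.

Let $\Sigma$ be the plane with pole at $r=r_c$ and metric
$g_\Sigma=dr^2+\varphi^2d\theta^2$, where $\theta\in\R/2\pi\mathbb Z$. Let $X$ be an
open geodesic ball of radius $3/2$ in the round two-sphere of radius $10$. Define
$$M=X\times\Sigma,\qquad g=\psi^2g_X-g_\Sigma.$$

For $r\geq1$ we write $D=r\,d/dr$ and
$$\beta=D\log\Lambda=\kappa\Big(1-\frac{\Lambda^2}4\Big),\quad\nu=D\log\lambda,\quad
\varrho=\frac{\Lambda^2}{1+\Lambda^2},\quad
\mu=\frac{\psi^2}{\varphi^2}=\frac\varrho{\lambda^2}.$$
Then $0<\beta,\nu\leq\kappa$, $\Lambda<2$ and $\varrho<4/5$. The quantities
$D\log\beta$, $D\log\nu$, $D\log\varrho$ and $D\log\mu$ are $O(\kappa)$. It follows
that
\begin{equation}\label{der}
\begin{aligned}
r\psi'/\psi&=1+\beta,&\qquad r^2\psi''/\psi&=\beta\,(1+O(\kappa)),\\
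r\varphi'/\varphi&=1+\varrho\beta+\nu,&\qquad
r^2\varphi''/\varphi&=(\varrho\beta+\nu)(1+O(\kappa)).
\end{aligned}
\end{equation}
In particular, for small $\kappa$ and $\delta$ the complete surface $\Sigma$ has
negative curvature. So does its limit $\Sigma_0$, whose metric is
$dr^2+\varphi_0^2d\theta^2$.

We first study the Lorentzian manifold $S=(\Sigma\times\R,\,g_\Sigma-\psi^2dt^2)$.
Give a geodesic segment the parameter $\tau\in[0,1]$ for which $d\tau$ is
proportional to $\psi^{-2}ds$, where $s$ is an affine parameter. Then $dt/d\tau=T$
is constant. In the region $r>1$ use the coordinate
$z=\int_r^\infty\psi^{-2}\,dr>0$. With dots denoting $d/d\tau$, the geodesic
equations become
\begin{equation}\label{geo}
\ddot z=-J^2f+T^2h,\qquad\dot\theta=J\mu,\qquad\mbox{where }
f=\mu\frac{\varphi'}\varphi,\quad h=\frac{\psi'}\psi
\end{equation}
and $J$ is a constant. Since $0<D\log\Lambda\leq\kappa$, we have
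$z=(1+O(\kappa))/(r\Lambda^2)$, and therefore $z\,d/dz=-(1+O(\kappa))D$. Thus
\begin{equation}\label{est}
\frac hz,\ h_z=\Lambda^2(1+O(\kappa)),\qquad
\frac fz,\ f_z=\mu\Lambda^2(1+O(\kappa)),\qquad
\frac{z\mu_z}\mu,\ \frac{z\Lambda_z}\Lambda=O(\kappa).
\end{equation}
If $|T|\leq3$ and $\kappa$ is small, then \eqref{geo} and \eqref{est} give
\begin{equation}\label{harnack}
\ddot z\leq49z.
\end{equation}

\begin{lemma}\label{conj}
Let $\kappa$ be sufficiently small, and let $\delta$ be sufficiently small in terms
of $\kappa$. Then the endpoints of a geodesic segment $\gamma$ of $S$ with
$|T|\leq3$ are not conjugate.
\end{lemma}

\begin{proof}
In the first two cases $\gamma$ lies in $\{r>1\}$. A star denotes the value at a
point of $\gamma$ where $r$ is minimal, and we put
$$\Omega=(J^2\mu_*-T^2)\Lambda_*^2.$$

\emph{Case 1: $\Omega>9.6$.} Then $J\neq0$. Put $v^2=T^2/(J^2\mu)$. We have
$$v_*^2=\frac{T^2\Lambda_*^2}{\Omega+T^2\Lambda_*^2}
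\leq\frac{9\Lambda_*^2}{9.6+9\Lambda_*^2}\leq0.987\,\varrho_*.$$
The function $\varrho$ is increasing and $\lambda^2/\lambda_*^2\leq1.002$. Hence
$v^2\leq0.99\,\varrho$ along $\gamma$, and also $v^2/(1-v^2)\leq5\varrho$.

Consider the immersed surface $(r,\tau)\mapsto(r,\theta(\tau),t(\tau))$, which
contains $\gamma$. Its metric is $dr^2+G^2d\tau^2$ with
$G^2=\varphi(r)^2\dot\theta(\tau)^2-\psi(r)^2T^2$. This is Riemannian near $\gamma$,
because $v^2<1$. Along $\gamma$, differentiation and \eqref{der} give
\begin{align*}
r^2(1-v^2)\frac{G_{rr}}G
&=r^2\Big[\frac{\varphi''}\varphi-v^2\frac{\psi''}\psi
-\frac{v^2}{1-v^2}\Big(\frac{\varphi'}\varphi-\frac{\psi'}\psi\Big)^2\Big]\\
&\geq(\varrho\beta+\nu)(1-O(\kappa))-0.99\,\varrho\beta(1+O(\kappa))
-5\varrho(\beta+\nu)^2.
\end{align*}
The last term is $O(\kappa)(\varrho\beta+\nu)$, so the right side is positive for
small $\kappa$. The surface therefore has negative curvature along $\gamma$.

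The second variation $I$ of the energy with fixed endpoints is then positive
definite on the fields tangent to this surface. It is negative definite on the
fields $\xi\partial_t$, where it equals $-\int\psi^2(d\xi/ds)^2ds$. Since
$\dot\theta\neq0$, every field $W$ vanishing at the endpoints is a sum $W_++W_-$ of
fields of these two kinds. If $W$ is a Jacobi field, then
$$0=I(W,W_+-W_-)=I(W_+,W_+)-I(W_-,W_-),$$
and so $W=0$.

\emph{Case 2: $\Omega\leq9.6$.} In this case $c$ and $C$ denote positive absolute
constants. We have $J^2\mu_*\Lambda_*^2\leq46$ and $T^2\Lambda_*^2\leq36$. Applying
the maximum principle to \eqref{harnack} on both sides of the point where $z=z_*$,
we get
\begin{equation}\label{lower}
c\,z_*\min\{\tau,1-\tau\}\leq z(\tau)\leq z_*.
\end{equation}
By \eqref{est}, the ratios $\mu/\mu_*$ and $\Lambda/\Lambda_*$ lie between
$(z/z_*)^{C\kappa}$ and $(z/z_*)^{-C\kappa}$. With $V=J^2f_z-T^2h_z$, it follows
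that
$$\|V-\Omega\|_{L^1(0,1)}=O(\kappa),\qquad J^2f\leq Cz_*.$$

Take a Jacobi field vanishing at the endpoints. The corresponding variation of $T$
is zero. Let $j$ be the variation of $J$, and $\zeta$ the variation of $z$ at fixed
$\tau$. Linearizing \eqref{geo} gives
\begin{equation}\label{lin}
\ddot\zeta+V\zeta=-2Jjf,\qquad\zeta(0)=\zeta(1)=0,\qquad
\int_0^1(j\mu+J\mu_z\zeta)\,d\tau=0.
\end{equation}
Since $9.6<\pi^2$, for small $\kappa$ we have
$\int(\dot\zeta^2-V\zeta^2)\geq c\int\dot\zeta^2$. Multiplying the equation by
$\zeta$ and integrating, we obtain $\|\zeta\|_\infty\leq C|Jj|\,\|f\|_{L^1}$. The
equation then gives
$\|\dot\zeta\|_\infty\leq\|\ddot\zeta\|_{L^1}\leq C|Jj|\,\|f\|_{L^1}$. Hence, by
\eqref{lower},
$$|J\zeta(\tau)|\leq C|j|\,z_*\min\{\tau,1-\tau\}\leq C|j|\,z(\tau).$$
By \eqref{est}, $|J\mu_z\zeta|\leq C\kappa|j|\mu$. For small $\kappa$, the last
condition in \eqref{lin} forces $j=0$. Then $\zeta=0$, and the Jacobi field
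vanishes. We now fix $\kappa$.

\emph{Case 3: $\gamma$ meets $\{r\leq1\}$.} Suppose that there are such segments
$\gamma_n$ with conjugate endpoints, for a sequence $\delta_n\to0$. Use the time
coordinate $\hat t=\delta t$, and write $\hat\psi=\psi/\delta$. The metrics converge
smoothly on compact sets to $g_{\Sigma_0}-\psi_0^2d\hat t^2$.

Parametrize $\gamma_n$ affinely, so that $\gamma_n(0)$ lies in
$\{r\leq1,\ \hat t=0\}$ and the velocity there has unit length in a fixed
Riemannian metric. The parameter intervals have lengths bounded below, since
uniformly short segments have no conjugate points. The momentum
$P_n=\hat\psi^2d\hat t/ds$ is constant, and $\hat t$ changes by at most $3\delta_n$.
Therefore $P_n\to0$. After rescaling the parameter and passing to a subsequence, the
$\gamma_n$ are spacelike with unit speed and converge to a geodesic $\gamma_\infty$
of $\Sigma_0$. Its parameter interval has positive, possibly infinite, length. The
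angular momenta $J_n=\varphi^2d\theta/ds$ are bounded.

Let $W_n$ be Jacobi fields vanishing at the endpoints, with initial data of norm one
at $s=0$. They are normal to $\gamma_n$. A subsequence converges to a nonzero normal
Jacobi field $W$ along $\gamma_\infty$, which vanishes at each finite endpoint.

Consider an infinite end of the interval. For $r\geq1$ we have
$\varphi,\hat\psi\geq r/2$. So there is $r_1$, independent of $n$, such that
$$(dr/ds)^2=1-J_n^2\varphi^{-2}+P_n^2\hat\psi^{-2}\geq\tfrac34
\quad\mbox{for }r\geq r_1.$$
Towards this end, $\gamma_n$ crosses $r=r_1$, and $r$ then increases up to the
endpoint. On this part,
$$\frac{d\theta}{dr}=\frac{J_n\varphi^{-2}}{dr/ds},\qquad
\frac{d\hat t}{dr}=\frac{P_n\hat\psi^{-2}}{dr/ds}.$$
The derivatives of these expressions with respect to $(J_n,P_n)$ are $O(r^{-2})$,
uniformly in $n$. Modulo the velocity, write
$W_n=\xi_n\partial_\theta+\eta_n\partial_{\hat t}$. Here $\xi_n$ and $\eta_n$ are
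the variations of $\theta$ and $\hat t$ at fixed $r$, in a family of unit speed
geodesics. They vanish at the endpoint, and the variations of $J_n$ and $P_n$ are
bounded. Integration gives $|\xi_n|+|\eta_n|=O(1/r)$, uniformly in $n$. Since
$\varphi_0=O(r)$, the component of $W$ tangent to $\Sigma_0$ is bounded towards this
end. Its $\hat t$-component $\eta$ tends to $0$.

Along $\gamma_\infty$ the Jacobi equation splits. The quantity $\psi_0^2d\eta/ds$ is
constant, so $\eta$ is monotone. It has limit $0$ at both ends, and hence $\eta=0$.
The other component is a normal Jacobi field of a surface of negative curvature. It
vanishes at finite ends and is bounded at infinite ones. Its length is convex, and
strictly convex where it is nonzero, so this component vanishes too. This
contradicts $W\neq0$.
\end{proof}

\begin{proposition}\label{convex}
For $\kappa$ and $\delta$ as in Lemma \ref{conj}, the manifold $M$ is convex.
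\end{proposition}

\begin{proof}
As in the Cartan--Hadamard theorem (cf.\ \cite{BP}), we show that
$u\mapsto(b,\exp_bu)$ is a proper local diffeomorphism. Its domain is connected and
$M\times M$ is simply connected, so it is then a diffeomorphism.

Let $(x,y)$ be a geodesic segment of $M=X\times\Sigma$, and define the parameter
$\tau$ as above. By the equations of a warped product, $x(\tau)$ is a geodesic of
$X$, of some length $T<3$, and $(y(\tau),T\tau)$ is a reparametrized geodesic of
$S$. Consider a Jacobi field vanishing at the endpoints. Since $X$ has no conjugate
points, the variation of $x(\tau)$ vanishes, and so does that of $T$. By Lemma
\ref{conj}, the variation of $y$ and of the parametrization vanishes as well. So the
map is a local diffeomorphism.

For properness, take geodesics $(x_n,y_n):[0,1]\to M$, affinely parametrized, whose
endpoints converge in $M$. The curves $x_n$ stay in a compact subset of $X$. Choose
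$r_1>1$ larger than the values of $r$ at all the endpoints. On each interval where
$r>r_1$, inequality \eqref{harnack} gives $z\geq z(r_1)/\cosh(7/2)$. Thus the curves
$y_n$ also stay in a compact set.

The speed of $x_n$ is bounded, because its product with $\psi^2$ is constant and the
length of $x_n$ is less than $3$. If the initial speeds of $y_n$ were unbounded,
rescaling would produce in the limit a geodesic ray of $\Sigma$ contained in a
compact set. This is impossible in a complete plane of negative curvature. So a
subsequence of the initial velocities converges, and its limit lies in the domain of
$\exp$.
\end{proof}

\begin{theorem}\label{counter}
There is a convex manifold $M$ of signature $(2,2)$ such that:
\begin{enumerate}
\item[(i)] $K(u,w)>0$ for every linearly independent isotropic pair;
\item[(ii)] every point has arbitrarily small convex neighbourhoods with the Minty
property;
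\item[(iii)] some positive set of three points has no maximally positive extension
which is a topological $2$-manifold.
\end{enumerate}
Consequently no local condition characterizes the Minty property among convex
manifolds. In Theorem \ref{minty}, (K1) cannot be replaced by (K0), even in its
strict form.
\end{theorem}

\begin{proof}
Take the manifold constructed above. Then $g=\psi^2(g_X-g_Y)$, where
$g_Y=\psi^{-2}g_\Sigma$. The Gauss curvature of $g_Y$ is
$$k_Y=\psi^2\big(-\varphi''/\varphi+\Delta_\Sigma\log\psi\big).$$
By \eqref{der}, it is $O(\kappa)$ for $r\geq1$. For fixed $\kappa$ it is
$O(\delta^2)$ on $\{r\leq1\}$. We may therefore choose the parameters so that, in
addition, $k_Y<1/100$ everywhere.

The two projections of an independent isotropic pair in $X\times Y$ have the same
Gram matrix, and its determinant $d$ is positive. The curvature form of the product
on this pair is $(1/100-k_Y)d>0$. Now \eqref{conf} gives (i), and Corollary
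\ref{local} gives (ii).

As $r\to\infty$, the metric $g_Y$ converges smoothly, after translation in arclength,
to a flat cylinder of radius $\lim\varphi/\psi=21\sqrt5/40$. One third of the
circumference of this cylinder is less than $2.46$. Choose three equally spaced
points $y_1,y_2,y_3$ on a circle $r=\mbox{const}$ with $r$ large. They are joined by
geodesics of $g_Y$ which are close to the three arcs. By rotational symmetry these
geodesics have a common length $\ell<2.5$. They meet at angles close to $\pi$.

The ball $X$ contains an equilateral triangle $x_1,x_2,x_3$ of side $\ell$, since the
equilateral triangle inscribed in its boundary has side greater than $2.59$. Its
angles are less than $\pi/2$. Pairing the sides of the two triangles, we obtain null
geodesics of $g_X-g_Y$ between the points $a_i=(x_i,y_i)$. Up to parametrization they
are null geodesics of $g$. By Proposition \ref{convex} they are the only geodesics
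between these points, so $a_1,a_2,a_3$ is a null triangle.

At $a_1$ the angle in $X$ is smaller than the angle in $Y$, which means that $a_1$ is
a bad vertex. Hence no positive set containing $a_1,a_2,a_3$ is null convex, and
Lemma \ref{segment} gives (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} S.B. Alexander, R.L. Bishop, \emph{Lorentz and semi-Riemannian spaces
with Alexandrov curvature bounds}, Comm. Anal. Geom. 16 (2008), 251--282.

\bibitem{AH} L. Andersson, R. Howard, \emph{Comparison and rigidity theorems in
semi-Riemannian geometry}, Comm. Anal. Geom. 6 (1998), 819--877.

\bibitem{BP} J.K. Beem, P.E. Parker, \emph{Pseudoconvexity and geodesic
connectedness}, Ann. Mat. Pura Appl. 155 (1989), 137--142.

\bibitem{BC} R.I. Bo\c t, E.R. Csetnek, \emph{Enlargements of positive sets},
J. Math. Anal. Appl. 356 (2009), 328--337.

\bibitem{BIS} R.S. Burachik, A.N. Iusem, B.F. Svaiter, \emph{Enlargement of monotone
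operators with applications to variational inequalities}, Set-Valued Anal. 5 (1997),
159--180.

\bibitem{BSS} R.S. Burachik, C.A. Sagastiz\'abal, B.F. Svaiter,
\emph{$\eps$-enlargements of maximal monotone operators: theory and applications},
in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods,
Kluwer, 1999, 25--43.

\bibitem{Ch} P. Chaipunya, \emph{On an open question about the equivalence of
monotone maximality and surjectivity condition in CAT(0) spaces: negative and
partially positive answers}, arXiv:2610.25080.

\bibitem{DGK} J. Danciger, F. Gu\'eritaud, F. Kassel, \emph{Geometry and topology of
complete Lorentz spacetimes of constant curvature}, arXiv:1306.2240.

\bibitem{Ha} S.G. Harris, \emph{A triangle comparison theorem for Lorentz
manifolds}, Indiana Univ. Math. J. 31 (1982), 289--308.

\bibitem{KM} Y.-H. Kim, R.J. McCann, \emph{Continuity, curvature, and the general
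covariance of optimal transportation}, J. Eur. Math. Soc. 12 (2010), 1009--1040.

\bibitem{Ki} M.D. Kirszbraun, \emph{\"Uber die zusammenziehende und Lipschitzsche
Transformationen}, Fund. Math. 22 (1934), 77--108.

\bibitem{LS} U. Lang, V. Schroeder, \emph{Kirszbraun's theorem and metric spaces of
bounded curvature}, Geom. Funct. Anal. 7 (1997), 535--560.

\bibitem{LLM} C. Li, G. L\'opez, V. Mart\'{\i}n-M\'arquez, \emph{Monotone vector
fields and the proximal point algorithm on Hadamard manifolds}, J. London Math. Soc.
79 (2009), 663--683.

\bibitem{Lo} G. Loeper, \emph{On the regularity of solutions of optimal
transportation problems}, Acta Math. 202 (2009), 241--283.

\bibitem{Mi} G.J. Minty, \emph{Monotone (nonlinear) operators in Hilbert space},
Duke Math. J. 29 (1962), 341--346.

\bibitem{ON} B. O'Neill, \emph{Semi-Riemannian Geometry}, Academic Press, 1983.

\bibitem{SST} A. Seppi, G. Smith, J. Toulisse, \emph{On complete maximal
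submanifolds in pseudo-hyperbolic space}, arXiv:2305.15103.

\bibitem{Si} S. Simons, \emph{Positive sets and monotone sets}, J. Convex Anal. 14
(2007), 297--317.

\bibitem{Tr} R. Troubat, \emph{Global hyperbolicity in higher signatures},
arXiv:2411.19519.

\bibitem{Wh} J.H.C. Whitehead, \emph{Convex regions in the geometry of paths},
Quart. J. Math. 3 (1932), 33--42.

\end{thebibliography}

\end{document}
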